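# A Short Proof of Global Convergence for an SQP-Method in Control of the Instationary Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hintermüller and Hinze proved global convergence of a line search SQP-method for control of the two-dimensional instationary Navier-Stokes equations. Their cost functional is quadratic, convex in the state and uniformly convex in the control. They assume that iterates and steps are bounded and that the penalty parameter is eventually constant. We give a short, self-contained proof of their theorem, based on one energy estimate and two exact identities. The proof also shows that the optimality residuals are square summable. A supplement derives all boundedness hypotheses from the hypothesis on the penalty parameter.

**Key words.** SQP-method, global convergence, exact penalty functional, Navier-Stokes equations, optimal control.

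**AMS subject classification.** 49M05, 49M37, 76D55, 90C55.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a domain, $\nu>0$ and $Q=(0,T)\times\Omega$. The subject of this note is the control problem

$$
(1.1)\qquad
\begin{cases}
\text{minimize } J(y,u) \text{ over } (y,u)\in W\times U \text{ subject to}\\
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=Bu,\quad \operatorname{div}y=0 \quad\text{in } Q,\\
y=0 \text{ on } (0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{cases}
$$

Second order methods for (1.1) were analyzed locally by Hinze and Kunisch [8]. Hintermüller and Hinze [7] globalized the SQP-method by modifying the Hessian and choosing an explicit step-size for an exact penalty functional, a type of merit functional that goes back to Han [6]. Their main result is [7, Theorem 4.1]. Under boundedness hypotheses and for an eventually constant penalty parameter, the steps tend to zero and all accumulation points are stationary. Their proof eliminates variables from the SQP-system, shows by contradiction that the predicted decrease tends to zero, and then estimates the state and control residuals separately through the reduced equations. All references to [7] concern the preprint version.

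We know of no other proof of that theorem. The closest related analysis is the finite dimensional one of Berahas, Curtis, Robinson and Zhou [1], who use a different penalty rule and undamped multipliers. They bound the squared step by the predicted decrease through an orthogonal decomposition and a distinction of two types of iterations [1, Lemmas 9–12]. Curtis, O'Neill and Robinson [2] derive complexity bounds from this, and Goyens and Feppon [5] give a recent analysis of a related method.

Our proof rests on two identities.

- The first, (3.7), is a difference of two squares. It gives the predicted decrease directly.
- The second, (4.4), shows that each iteration multiplies the gradient of the Lagrangian by $1-\alpha^n$, up to a term linear in the step.

The theorem follows by summation. No subsequences, case distinctions, reduced equations for the control step or the multiplier, or regularity results for the adjoint equation are needed.

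Several ingredients are not new. The two inequalities of Lemma 3.1 are due to [7] and are given a shorter proof here. Bounding the step-size from below and summing the decrease is standard; see [1, 2]. Gill, Murray, Saunders and Wright [4] use such a lower bound to obtain convergence of damped multipliers, and (4.4) is a variant of the usual residual recursion for damped Newton methods.

We use the setting of [7]. Let $H$ and $V$ be the closures of the solenoidal fields in $C_0^\infty(\Omega)^2$ in the $L^2$- and the $H^1$-norm. Let $U$ be a Hilbert space, $B\in\mathcal L(U,L^2(V^*))$ and $y_0\in H$. Put

$$
W=\{v\in L^2(V): v_t\in L^2(V^*)\},\qquad X=W\times U,\qquad Z=L^2(V)\times H .
$$

We norm $Z^*=L^2(V^*)\times H$ by the sum of the two norms and $Z$ by the dual norm. Their pairing is $\langle\cdot,\cdot\rangle$. The components of $\xi\in X$ are written $\xi_y,\xi_u$.

Throughout, $J(y,u)=J_1(y)+J_2(u)$ is bounded from below and twice Fréchet differentiable, and with some $c>0$ it satisfies

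$$
\text{(A1)}\qquad J_{yy}(x)(v,v)\ge0,\qquad J_{uu}(x)(s,s)\ge c|s|_U^2,
$$

$$
\text{(A2)}\qquad J(x+\xi)=J(x)+J_x(x)\xi+\tfrac12J_{xx}(x)(\xi,\xi).
$$

The factor $\frac12$ is missing in the display (A2) of [7], but is used in [7, (3.22)]. By (A2), $J_{xx}$ does not depend on $x$.

The following textbook facts will be used; see [10, Chapters II and III] and [9, Chapter 3].

- (F1) $W$ embeds continuously in $C([0,T];H)$, and $\frac{d}{dt}|v|_H^2=2\langle v_t,v\rangle_{V^*,V}$ for $v\in W$.
- (F2) $|v|_{L^4}^2\le C|v|_H|v|_V$ for $v\in V$ (Ladyzhenskaya's inequality).
- (F3) The form $b(a,v,w)=\int_\Omega(a\cdot\nabla)v\cdot w$ satisfies $b(a,v,w)=-b(a,w,v)$ on $V$.
- (F4) The Stokes operator $v\mapsto(v_t-\nu\Delta v,v(0))$ maps $W$ onto $Z^*$.

With $[v]:=|v|_{L^\infty(H)}+|v|_{L^2(V)}$, facts (F1)–(F3) give

$$
(1.2)\qquad |(a\cdot\nabla)v|_{L^2(V^*)}\le |a|_{L^4(Q)}|v|_{L^4(Q)}\le C[a][v]\le C|a|_W|v|_W .
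$$

Hence $q(a,v):=((a\cdot\nabla)v+(v\cdot\nabla)a,\,0)$ is a bounded symmetric bilinear map $W\times W\to Z^*$. The constraint in (1.1) reads $e(x)=0$, where

$$
e(y,u):=(y_t-\nu\Delta y+(y\cdot\nabla)y-Bu,\ y(0)-y_0)\in Z^* .
$$

Its partial derivatives are $A(y)v:=e_y(x)v=(v_t-\nu\Delta v,v(0))+q(y,v)$ and $e_us=(-Bs,0)$. Since $e$ is quadratic,

$$
(1.3)\qquad e(x+\delta)=e(x)+e_x(x)\delta+\tfrac12q(\delta_y,\delta_y),\qquad e_x(x+\delta)\xi=e_x(x)\xi+q(\delta_y,\xi_y).
$$

We need one classical estimate for the linearized equations (cf. [7, 8]), and we include its proof.

**Proposition 1.1.** For each $y\in W$ the operator $A(y):W\to Z^*$ is invertible, and $|A(y)^{-1}|\le C_R$ whenever $|y|_W\le R$.

*Proof.* Let $A(y)v=(g,v_0)$ and test with $v$. We have $b(y,v,v)=0$ by (F3) and $|b(v,y,v)|\le C|y|_V|v|_H|v|_V$ by (F2). Young's inequality therefore yields

$$
(1.4)\qquad \tfrac{d}{dt}|v|_H^2+\nu|v|_V^2\le C|g|_{V^*}^2+C(1+|y|_V^2)|v|_H^2 .
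$$

Gronwall's lemma gives $[v]\le C_R|(g,v_0)|_{Z^*}$. The equation and (1.2) then bound $|v_t|_{L^2(V^*)}$ in the same way, so that $|v|_W\le C_R|A(y)v|_{Z^*}$.

This estimate holds with one constant for all operators $A(sy)=(1-s)A(0)+sA(y)$, $0\le s\le1$. By the method of continuity [3, Theorem 5.2], such a uniform estimate makes $A(y)$ surjective if $A(0)$ is. The latter is (F4). □

## 2 Optimality conditions

The Lagrangian of (1.1) is $L(x,\lambda)=J(x)+\langle e(x),\lambda\rangle$. A pair $(x,\lambda)\in X\times Z$ is *stationary* if

$$
(2.1)\qquad e(x)=0,\qquad L_x(x,\lambda)=J_x(x)+e_x^*(x)\lambda=0 .
$$

By (A2) and (1.3), both residuals are continuous on $X\times Z$ and bounded on bounded sets.

## 3 Globalization of the SQP-method

This section describes one iteration of the method of [7] at a point $(x^n,\lambda^n)$. We abbreviate $e^n=e(x^n)$ and $A_n=A(y^n)$.

### 3.1 Positive definiteness

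For $\gamma^n\in[0,1]$ the modified Hessian is the symmetric form

$$
K^n(\zeta,\xi):=J_{xx}(\zeta,\xi)+\gamma^n\langle q(\zeta_y,\xi_y),\lambda^n\rangle .
$$

It does not couple state and control. Its state block is denoted by $K^n_{11}:W\to W^*$. The step $\delta^n\in X$ and the multiplier $\hat\lambda^n\in Z$ solve

$$
(3.1)\qquad K^n(\delta^n,\cdot)+L_x(x^n,\hat\lambda^n)=0,\qquad e^n+e_x(x^n)\delta^n=0 .
$$

Let $\tau^n:=(-A_n^{-1}e_u\delta_u^n,\ \delta_u^n)$ be the tangential part of the step. For a fixed $\epsilon>0$, the step is accepted if

$$
(3.2)\qquad K^n(\tau^n,\tau^n)\ge\epsilon|\delta_u^n|_U^2 .
$$

This is the reduced Hessian test of [7], where $\gamma^n$ is decreased from $1$ until the test is passed. How $\gamma^n$ is found plays no role below.

### 3.2 Line search

The merit functional is $\phi_\mu(x):=J(x)+\mu|e(x)|_{Z^*}$. For a fixed $\epsilon_1>0$, the penalty parameter has to satisfy

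$$
(3.3)\qquad \mu^n\ge|\rho^n|_Z+\epsilon_1,\qquad \rho^n:=A_n^{-*}K_{11}^nA_n^{-1}(e^n+2e_u\delta_u^n)-\hat\lambda^n .
$$

Define the predicted decrease ($-\eta^n$ in [7]) and the curvature term by

$$
\Delta^n:=\mu^n|e^n|_{Z^*}-J_x(x^n)\delta^n,\qquad D^n:=J_{xx}(\delta^n,\delta^n)+\mu^n|q(\delta_y^n,\delta_y^n)|_{Z^*}\ge0 .
$$

For a fixed $\beta\in(0,\frac12)$ the step-size is

$$
(3.4)\qquad \alpha^n:=\min\{1,\ 2(1-\beta)\Delta^n/D^n\},
$$

read as $\alpha^n=1$ if $D^n=0$. Conditions (3.3) and (3.4) are (3.19) and (3.21) of [7].

**Lemma 3.1.** If (3.1)–(3.4) hold, then

$$
(3.5)\qquad \Delta^n\ge\epsilon|\delta_u^n|_U^2+\epsilon_1|e^n|_{Z^*},
$$

$$
(3.6)\qquad \phi_{\mu^n}(x^n+\alpha^n\delta^n)\le\phi_{\mu^n}(x^n)-\beta\alpha^n\Delta^n .
$$

*Proof.* We omit the index $n$. The second equation in (3.1) gives $\delta-\tau=(-A^{-1}e,0)$ and $(\delta+\tau)_y=-A^{-1}(e+2e_u\delta_u)$. Hence

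$$
(3.7)\qquad K(\delta,\delta)-K(\tau,\tau)=K(\delta+\tau,\delta-\tau)=\langle e,\rho+\hat\lambda\rangle .
$$

The first equation in (3.1), applied to $\delta$, gives $-J_x(x)\delta=K(\delta,\delta)-\langle e,\hat\lambda\rangle$. Therefore

$$
\Delta=K(\tau,\tau)+\langle e,\rho\rangle+\mu|e|_{Z^*},
$$

and (3.5) follows from (3.2) and (3.3). In particular $0\le\alpha\le1$.

By (1.3) and (3.1), $e(x+\alpha\delta)=(1-\alpha)e+\frac{\alpha^2}2q(\delta_y,\delta_y)$. Together with (A2) and (3.4) this gives

$$
\phi_\mu(x+\alpha\delta)-\phi_\mu(x)\le-\alpha\Delta+\tfrac{\alpha^2}2D\le-\beta\alpha\Delta .\qquad\square
$$

## 4 Convergence analysis

**Algorithm 4.1** (Hintermüller and Hinze [7]).

1. Choose $(x^0,\lambda^0)\in X\times Z$ and $\mu^{-1}>0$.
2. For $n=0,1,2,\dots$

   a.) Determine $\gamma^n\in[0,1]$ and a solution $(\delta^n,\hat\lambda^n)$ of (3.1) that satisfies (3.2).

   b.) Choose $\mu^n\ge\mu^{n-1}$ with (3.3), compute $\alpha^n$ from (3.4), and set
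   $$x^{n+1}=x^n+\alpha^n\delta^n,\qquad \lambda^{n+1}=(1-\alpha^n)\lambda^n+\alpha^n\hat\lambda^n .$$

As in [7], we consider an infinite run of the algorithm.

### 4.1 Global convergence

**Theorem 4.1.** Let (A1) and (A2) hold, and suppose that

(a) the sequence $(x^n,\lambda^n)$ is bounded in $X\times Z$;

(b) $\mu^n=\bar\mu$ for all $n\ge N$, for some $\bar\mu$ and $N$.

Then $\inf_n\alpha^n>0$ and

$$
(4.1)\qquad \sum_{n=0}^\infty\Big(|\delta^n|_X^2+|e(x^n)|_{Z^*}+|L_x(x^n,\lambda^n)|_{X^*}^2\Big)<\infty .
$$

In particular,

1. $|\delta_u^n|_U\to0$ and $|\delta_y^n|_W\to0$;
2. every accumulation point of $(x^n,\lambda^n)$ in the norm of $X\times Z$ satisfies (2.1).

Assertions 1 and 2 are the conclusions of [7, Theorem 4.1]. Its hypotheses are (a), (b) and additional bounds on $|\delta^n|_X$, $J_{xx}(\delta^n,\delta^n)$ and $|(\delta_y^n\cdot\nabla)\delta_y^n|_{L^2(V^*)}$.

*Proof.* Constants $C$ are independent of $n$.

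*Primal variables.* By (3.1) and Proposition 1.1, $|\delta_y^n|_W\le C(|e^n|_{Z^*}+|\delta_u^n|_U)$. Since $e^n$ is bounded, $|e^n|_{Z^*}^2\le C|e^n|_{Z^*}$. Thus (3.5) implies

$$
(4.2)\qquad |\delta^n|_X^2+|e^n|_{Z^*}\le C\Delta^n .
$$

As $\mu^n\le\bar\mu$, we obtain $D^n\le C|\delta^n|_X^2\le C\Delta^n$. By (3.4), $\alpha^n\ge\alpha_*$ for some $\alpha_*>0$. Summing (3.6) now gives

$$
(4.3)\qquad \beta\alpha_*\sum_{n\ge N}\Delta^n\le\phi_{\bar\mu}(x^N)-\inf J<\infty .
$$

*Multipliers.* Put $r^n:=L_x(x^n,\lambda^n)$. Since $L_x$ is affine in $\lambda$, (3.1) shows that

$$
L_x(x^n,\lambda^{n+1})=(1-\alpha^n)r^n-\alpha^nK^n(\delta^n,\cdot).
$$

By (A2) and (1.3), replacing $x^n$ by $x^{n+1}$ on the left adds $\alpha^nJ_{xx}(\delta^n,\cdot)+\alpha^n\langle q(\delta^n_y,(\cdot)_y),\lambda^{n+1}\rangle$. The terms with $J_{xx}$ cancel, and we are left with

$$
(4.4)\qquad r^{n+1}=(1-\alpha^n)r^n+\alpha^ns^n,\qquad s^n\xi:=\langle q(\delta_y^n,\xi_y),\ \lambda^{n+1}-\gamma^n\lambda^n\rangle .
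$$

By (a) and (4.2), $|s^n|_{X^*}^2\le C|\delta^n|_X^2\le C\Delta^n$. Convexity of the squared norm turns (4.4) into

$$
\alpha_*|r^n|_{X^*}^2\le|r^n|_{X^*}^2-|r^{n+1}|_{X^*}^2+C\Delta^n .
$$

Summing and using (4.3), we find $\sum_n|r^n|_{X^*}^2<\infty$. Together with (4.2) and (4.3), this proves (4.1). Assertion 1 is immediate, and assertion 2 follows from the continuity of $e$ and $L_x$. □

**Remark 4.1.** The estimates [7, (4.8), (4.9)] concern the undamped multiplier $\hat\lambda^n$, whereas assertion 2 concerns $\lambda^n$. The passage from one to the other is not carried out there, and (4.4) supplies it. Assertion 2 also holds for $(x^n,\hat\lambda^n)$, because $L_x(x^n,\hat\lambda^n)=-K^n(\delta^n,\cdot)\to0$.

### 4.2 Boundedness of the iterates

The proof of the theorem is complete. We add that its first hypothesis is redundant.

**Proposition 4.1.** Under (A1) and (A2), hypothesis (b) implies hypothesis (a). Hence (b) alone gives all conclusions of Theorem 4.1.

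*Proof.* Lemma 3.1 needs no boundedness, so $\phi_{\bar\mu}(x^n)\le\phi_{\bar\mu}(x^N)$ for $n\ge N$. The functional $J_1$ is bounded from below, and $J_2$ is coercive by (A1) and (A2). Hence $u^n$ and $e^n=:(g^n,h^n)$ are bounded. The state satisfies

$$
y^n_t-\nu\Delta y^n+(y^n\cdot\nabla)y^n=Bu^n+g^n,\qquad y^n(0)=y_0+h^n .
$$

Testing with $y^n$ removes the convective term by (F3). We obtain (1.4) for $v=y^n$ and $g=Bu^n+g^n$, without the term $|y|_V^2$. Gronwall's lemma bounds $[y^n]$, and the equation together with (1.2) bounds $y_t^n$ in $L^2(V^*)$. So $x^n$ is bounded in $X$.

The derivation of (4.2) and (4.3) used no bound on $\lambda^n$. Therefore $\delta^n\to0$. The state component of the first equation in (3.1) reads $A_n^*\hat\lambda^n=-J_y(x^n)-K_{11}^n\delta_y^n$. By Proposition 1.1 there is a constant $M$ such that, for all large $n$,

$$
|\hat\lambda^n|_Z\le C+C(1+|\lambda^n|_Z)|\delta^n|_X\le M+\tfrac12|\lambda^n|_Z .
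$$

Since $\lambda^{n+1}$ is a convex combination of $\lambda^n$ and $\hat\lambda^n$, it follows that $|\lambda^{n+1}|_Z\le\max\{|\lambda^n|_Z,2M\}$ for these $n$. Thus $\lambda^n$ is bounded. □

As in [7], (b) remains a hypothesis, and the existence of accumulation points is not asserted.

## References

[1] Berahas, A. S., Curtis, F. E., Robinson, D. P., and Zhou, B., *Sequential quadratic optimization for nonlinear equality constrained stochastic optimization*, SIAM J. Optim., Vol. 31, pp. 1352–1379, 2021. Lemma numbers refer to arXiv:2007.10525.

[2] Curtis, F. E., O'Neill, M. J., and Robinson, D. P., *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2112.14799.

[3] Gilbarg, D., and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[4] Gill, P. E., Murray, W., Saunders, M. A., and Wright, M. H., *Some theoretical properties of an augmented Lagrangian merit function*, in Advances in Optimization and Parallel Computing, ed. P. M. Pardalos, North-Holland, 1992.

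[5] Goyens, F., and Feppon, F., *The Riemannian landing method: from projected gradient flows to SQP*, arXiv:2603.24309, 2026.

[6] Han, S.-P., *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., Vol. 22, pp. 297–309, 1977.

[7] Hintermüller, M., and Hinze, M., *Globalization of SQP-methods in control of the instationary Navier-Stokes equations*, Preprint MATH-NM-11-2001, TU Dresden, 2001. Journal version: ESAIM: M2AN, Vol. 36, pp. 725–746, 2002.

[8] Hinze, M., and Kunisch, K., *Second order methods for optimal control of time-dependent fluid flow*, SIAM J. Control Optim., Vol. 40, pp. 925–946, 2001.

[9] Lions, J.-L., and Magenes, E., *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.

[10] Temam, R., *Navier-Stokes Equations*, North-Holland, 1979.
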